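# An all-or-nothing law on SO(3) for attitude estimation across a sensor lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns rigid bodies placed on the lattice $\mathbb Z^d$, $d\ge2$, where neighbors observe each other's axes in additive isotropic Gaussian noise of level $\sigma$. Relative attitudes are known in a core of radius $L$, absolute attitudes are known beyond radius $ML$, and the attitude of the core is sought. Without its curvature terms, the intrinsic Cramér–Rao bound is of order $\sigma^2L^{2-d}$ and shows no threshold. We prove that the problem has a sharp one. Above a critical level $\sigma_c(d)$, the Fisher information is exponentially small in $L$. Below it, for every fixed $M$, the optimal error tends to zero along a set of dyadic scales $L$ of density one. The critical level is positive and finite for $d\ge3$, and zero for $d=2$. We also prove that the Fisher information can have its classical order $L^{d-2}$ only if, at every smaller noise level, a large core can be aligned from arbitrarily far away. Whether the latter holds for all $\sigma<\sigma_c$ is left open.

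## I. Introduction

We study attitude estimation when the reference vectors are carried by other bodies, whose attitudes are unknown as well. This problem, known as synchronization of rotations, arises in camera and sensor networks; see [3], [4] for an overview. For a single body, Bonnabel and Barrau [1] derived an intrinsic Cramér–Rao bound on $SO(3)$, in line with the work of Smith [2]. It consists of the inverse Fisher information and of curvature terms. For a network, Boumal, Singer, Absil and Blondel [3] showed that the leading term is given by the graph Laplacian. These bounds describe a fixed network at small noise. They do not say what happens at a fixed noise level when the network grows.

On $\mathbb Z^d$ the two extreme regimes are understood. For $d\ge3$ and small noise, attitude can be transmitted over any distance [4], [5]. For large noise it cannot [4], [6]. For $d\ge 3$ we know of no result covering the noise levels in between. In particular, there could be an interval of noise levels on which the error at scale $L$ stays strictly between that of perfect recovery and that of a blind guess. This is what the linearized model does in the plane, and what planar rotations are expected to do there at small noise. For the $O(N)$ ferromagnet with $N\ge3$, such a phase was recently excluded in the plane [7], [8]. Those results concern a two-dimensional model without disorder, and we do not use them.

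In Section II we state that on $SO(3)$, with additive isotropic Gaussian noise, there is no such interval in any dimension (Theorem 1). The main step is an inequality that is uniform in the size of the network (Theorem 2). Any fixed advantage over guessing turns into almost perfect recovery when the noise is reduced by an arbitrarily small fixed amount and the two calibrated regions are thickened by a large fixed width. The proof of Theorem 1 is completed in Section III, by showing that a sufficiently fast polynomial loss of information is automatically exponential. In Section IV we relate the size of the Fisher information to long-range order.

Several ideas are borrowed. The changes of frames are Nishimori's gauge transformations [9], [5]. Lemma 2 is a local Ward identity in the sense of [10]. Lemma 5 plays the role of Simon's inequality [11], and its induction on scales with summable losses is in the style of [12]. Bounding low-order spectral coefficients comes from the theory of noise sensitivity [13], [14]. Improving a weak decoder by averaging appears in [15], and amplifying a probability of success by reverse hypercontractivity appears in [16].

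## II. An all-or-nothing law on SO(3)

### A. The classical Cramér–Rao bound

For $x\in\mathbb Z^d$, let $|x|$ be the maximum norm, and let $\Lambda_r=\{x:|x|\le r\}$. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean (Frobenius) norm, and $\|F\|^2=\mathbf E|F|^2$.

Each site carries an attitude $R_x\in SO(3)$. The $R_x$ are independent and uniform. Edges $e=(x,y)$ join nearest neighbors and are oriented in the positive direction. On each edge we measure
$$Y_e=R_x^TR_y+\sigma V_e, \tag{1}$$
where the $V_e$ are independent standard Gaussian $3\times3$ matrices. This is Wahba's measurement model, with the axes of body $y$ as reference vectors.

For integers $0\le r<s$, let $\mathcal D_{r,s}$ be the information consisting of

- all the measurements $Y_e$,
- the relative attitudes $R_0^TR_x$ for $|x|\le r$,
- the absolute attitudes $R_x$ for $|x|\ge s$.

We want to estimate $R_0$, and we set
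$$q_\sigma(r,s)=\tfrac13\big\|\mathbf E[R_0\mid\mathcal D_{r,s}]\big\|^2\in[0,1].$$
The least value of $\mathbf E|T-R_0|^2$ over matrix-valued estimators $T$ is $3(1-q_\sigma(r,s))$. Projecting $T$ onto $SO(3)$ at most doubles $|T-R_0|$. Thus $q=1$ means perfect recovery, and $q=0$ means that no estimator is correlated with $R_0$. The function $q$ is nondecreasing in $r$ and nonincreasing in $s$. It is also nonincreasing in $\sigma$, since one can always add noise to the data.

Let $\pi$ be the density of $R_0$ given $\mathcal D_{r,s}$. It is proportional to the likelihood with the other unknown attitudes integrated out. As in [1], the *intrinsic Fisher information* is
$$J_\sigma(r,s)=\mathbf E\Big(\tfrac{d}{dt}\big|_{t=0}\ln\pi\big(e^{t(u)_\times}R_0\big)\Big)^2,\qquad |u|=1,$$
where $(u)_\times v=u\times v$. By isotropy it does not depend on $u$.

Linearizing the model instead leads to the graph Laplacian, as in [3], and to the classical value
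$$J^\flat_\sigma(r,s)=\frac2{\sigma^2}\min_\alpha\sum_{(x,y)}(\alpha_x-\alpha_y)^2 .$$
The minimum is over real functions $\alpha$ equal to $1$ on $\Lambda_r$ and to $0$ on $\{|x|\ge s\}$. We call these functions *profiles* for $(r,s)$. For fixed $M\ge2$, the value $J^\flat_\sigma(L,ML)$ is of order $L^{d-2}/\sigma^2$.

**Proposition 1.** *We have*
$$q_\sigma(r,s)\le\frac{J_\sigma(r,s)}{J_\sigma(r,s)+2},\qquad J_\sigma(r,s)\le J^\flat_\sigma(r,s).$$

This is an inequality of van Trees type, see [17]. It says that $\mathbf E|T-R_0|^2\ge6/(J+2)$ for every estimator. For large $J$, the mean squared error angle is therefore at least about $3/J$, which is the leading term of [1].

### B. Main results

**Theorem 1.** *Consider the model (1) on $\mathbb Z^d$, $d\ge2$. There is $\sigma_c=\sigma_c(d)\in[0,\infty)$ with the following properties.*

*(i) If $\sigma>\sigma_c$, there are $C,c>0$, depending on $d$ and $\sigma$, such that*
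$$J_\sigma(r,s)\le C\,s^{2d-2}e^{-c(s-r)}\qquad\text{for all }0\le r<s.$$
*In particular, $q_\sigma(L,ML)$ tends to zero exponentially fast for every integer $M\ge2$.*

*(ii) If $0<\sigma<\sigma_c$, then for every integer $M\ge2$,*
$$\lim_{n\to\infty}\frac1n\sum_{j=1}^n\big(1-q_\sigma(2^j,M2^j)\big)=0 .$$
*Equivalently, the optimal error tends to zero along a set of indices $j$ of density one.*

The second part comes from the following inequality.

**Theorem 2.** *Consider the model (1) on $\mathbb Z^d$, $d\ge 2$, and let $0<\sigma<\sigma_1$. There is a function $\varepsilon(w)$, depending only on $d,\sigma,\sigma_1$ and tending to zero as $w\to\infty$, such that*
$$q_{\sigma_1}(r,s)\,\big(1-q_\sigma(r+w,s-w)\big)\le\varepsilon(w) \tag{2}$$
*for all integers $r\ge0$, $w\ge1$ and $s>r+2w$.*

The mechanism is as follows. Take an estimator designed for the level $\sigma_1$ and average it over simulated noise. Its error matrix $TR_0^T$ then depends on the remaining noise mainly through terms of low degree. Unless there is already long-range order, such terms cannot detect the orientation of the fixed frame. The error matrix therefore nearly commutes with all rotations, so it is nearly a multiple of the identity. This last step has no counterpart on $SO(2)$.

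### C. Application to spatial and planar networks

We first locate the threshold, and give the proofs afterwards.

**Proposition 2.** *We have $\sigma_c(d)>0$ for $d\ge3$, and $\sigma_c(2)=0$.*

*Proof.* Theorem 5 of [4] concerns conditionally independent, group-valued measurements on $\mathbb Z^d$, $d\ge3$, with conditional mean $\lambda R_x^TR_y$. It states that for each $\delta>0$, if $\lambda$ is close enough to $1$, then every relative attitude can be estimated within $\delta$ with probability at least $1-\delta$, whatever the distance between the two sites.

By isotropy, the projections of the $Y_e$ onto $SO(3)$ satisfy this assumption, with $\lambda\to1$ as $\sigma\to0$. Hence $\inf_sq_\sigma(0,s)>0$ for small $\sigma$, which excludes (i).

For $d=2$, the value $J^\flat_\sigma(L,2L)$ is bounded in $L$. Proposition 1 then excludes (ii) for every $\sigma>0$. ∎

### D. Preliminaries

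*1) Changes of frames.* Put $Z_e=R_xY_eR_y^T$. The $Z_e$ are independent, distributed as $I+\sigma V_e$, and independent of the attitudes. A family of rotations $g=(g_x)$ acts on $\omega=(R,Z)$ by
$$R_x\mapsto g_xR_x,\qquad Z_e\mapsto g_xZ_eg_y^T .$$
This action leaves $Y$ unchanged.

For a finite set $W$, let $H_W$ be the group of families equal to $I$ outside $W$. Put $p(Z)=\exp(\sigma^{-2}\sum_e\operatorname{Tr}Z_e)$, where the sum is over the edges touching $W$. The law of $\omega$ is $p$ times an $H_W$-invariant measure. So, for a closed subgroup $H\subset H_W$, the conditional expectation given the $H$-invariant events is
$$P_HF(\omega)=\frac{\int_HF(g\omega)\,p(gZ)\,dg}{\int_Hp(gZ)\,dg}. \tag{3}$$
We write $P_W$ for $P_{H_W}$. If $H'\subset H$, then $P_HP_{H'}=P_H$. We apply (3) only to continuous functions of finitely many variables with polynomial growth, a class that it preserves.

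Let $H_{r,s}$ consist of the families that are constant on $\Lambda_r$ and equal to $I$ on $\{|x|\ge s\}$. Its invariant events are exactly $\mathcal D_{r,s}$. We also put $U_{r,s}=\{r<|x|<s\}$, and we let $\mathcal E_{r,s}$ be the set of edges contained neither in $\Lambda_r$ nor in $\{|x|\ge s\}$. The endpoints of these edges satisfy $r\le|x|\le s$.

A matrix function $\Theta$ of $(Z_e)_{e\in\mathcal E_{r,s}}$ is called *covariant for $(r,s)$* if
$$\Theta(gZ)=b\,\Theta(Z)\,a^T$$
whenever $g$ equals $a$ on $\Lambda_r$ and $b$ on $\{|x|\ge s\}$. In that case $\Theta(Z)R_0$ is $H_{r,s}$-invariant. It is therefore an estimator, and
$$3\big(1-q_\sigma(r,s)\big)\le\|\Theta-I\|^2 . \tag{4}$$

*2) Shells in series.* Let $\rho$ be an irreducible orthogonal representation of $SO(3)$, of dimension $n_\rho$. By (3),
$$\mathbf E[\rho(R_0)\mid\mathcal D_{r,s}]=\Psi^\rho_{r,s}(Z)\,\rho(R_0),\qquad
\Psi^\rho_{r,s}=\frac{\int_{H_{r,s}}\rho(g_0)\,p(gZ)\,dg}{\int_{H_{r,s}}p(gZ)\,dg}.$$
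Since the trace is invariant under conjugation, $\Psi^\rho_{r,s}$ depends only on the edges of $\mathcal E_{r,s}$. A constant family $a$ conjugates it by $\rho(a)$ and preserves the law of $Z$. Setting $q^\rho(r,s)=\|\Psi^\rho_{r,s}\|^2/n_\rho$, Schur's lemma gives
$$\mathbf E\big[(\Psi^\rho_{r,s})^T\Psi^\rho_{r,s}\big]=q^\rho(r,s)\,I. \tag{5}$$

For $\rho(R)=R$ we omit the superscript. A change of variables shows that $\Psi_{r,s}$ is covariant. Its mean commutes with all rotations and has trace $\mathbf E\operatorname{Tr}(\mathbf E[R_0|\mathcal D_{r,s}]R_0^T)=3q(r,s)$. Hence
$$\mathbf E\Psi_{r,s}=q(r,s)\,I,\qquad\|\Psi_{r,s}\|^2=3q(r,s). \tag{6}$$

A function is *supported in* $X\subset\mathbb Z^d$ if it depends only on the $R_x$ with $x\in X$ and on the $Z_e$ with both endpoints in $X$. It is *equivariant* if $F(a\omega)=\rho(a)F(\omega)$ for every constant family $a$. We write $\mathcal V(X)$ for the $\mathbb R^3$-valued functions that are supported in $X$ and equivariant with $\rho(a)=a$. The operators $P_W$ preserve equivariance.

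**Lemma 1.** *If $F$ is equivariant and supported in $\Lambda_r$, then $\|P_{H_{r,s}}F\|^2=q^\rho(r,s)\|F\|^2$. Consequently, for $r<s<t$,*
$$q^\rho(r,t)\le q^\rho(r,s)\,q^\rho(s,t). \tag{7}$$

*Proof.* By (3), $P_{H_{r,s}}F=\Psi^\rho_{r,s}F$. The two factors are independent, so (5) gives the first claim.

The function $F=\Psi^\rho_{r,s}\rho(R_0)$ is equivariant and supported in $\Lambda_s$. Both $H_{r,s}$ and $H_{s,t}$ are subgroups of $H_{r,t}$. Hence $P_{H_{r,t}}\rho(R_0)=P_{H_{r,t}}P_{H_{s,t}}F$, and (7) follows. ∎

*3) Scores.* Define $\zeta_e\in\mathbb R^3$ by $u\cdot\zeta_e=\sigma^{-2}\operatorname{Tr}((u)_\times Z_e)$. These vectors are equivariant, independent and Gaussian, with mean zero and covariance $2\sigma^{-2}I$. For a finitely supported real function $\alpha$, put
$$S_\alpha=\sum_{e=(x,y)}(\alpha_x-\alpha_y)\,\zeta_e,\qquad g^t_x=e^{t\alpha_x(u)_\times}.$$
Then $\frac d{dt}\big|_{t=0}\ln p(g^tZ)=u\cdot S_\alpha$.

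**Lemma 2.** *Let $F\in\mathcal V(X)$ and $\alpha=1$ on $X$. If $H$ contains $g^t$ for all $t$ and $u$, then*
$$P_HF=\tfrac12P_H(S_\alpha\times F). \tag{8}$$

*Proof.* The integral $\int_HF(g^tg\omega)\,p(g^tgZ)\,dg$ does not depend on $t$. Also $F(g^tg\omega)=e^{t(u)_\times}F(g\omega)$. Differentiating at $t=0$ gives
$$P_H\big(u\times F+(u\cdot S_\alpha)F\big)=0.$$
Take the cross product with $u$ on the left and sum over an orthonormal basis. Since $\sum_uu\times(u\times F)=-2F$, we get (8). ∎

*Proof of Proposition 1.* Let $\alpha$ be a profile for $(r,s)$, and let $U=U_{r,s}$. By (3), $\pi(e^{t(u)_\times}R_0)$ is proportional to $\int_{H_U}p(g^tgZ)\,dg$. So the score of $\pi$ is
$$S=P_US_\alpha,\qquad\mathbf E\,SS^T=J\,I, \tag{9}$$
whichever profile is used. The bound $\|S\|\le\|S_\alpha\|$ gives $J\le J^\flat$.

Now let $F=R_0v$ with $|v|=1$. It is $H_U$-invariant. By (8), for every real $t$, the functions $F$ and $(1-t)F+\frac t2S\times F$ have the same image under $P_{H_{r,s}}$. As $S$ is independent of $F$, Lemma 1 gives $q\le(1-t)^2+t^2J/2$. The minimum over $t$ is $J/(J+2)$. ∎

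### E. Proof of the inequality (2)

Write $q(r,\infty)=\lim_{s\to\infty}q(r,s)$. We say that there is *long-range order* at the noise level $\tau$ if
$$\lim_{r\to\infty}q_\tau(r,\infty)=1 .$$
Let $\Pi_n=\int_{SO(3)}a^{\otimes n}da$ be the projection onto the invariant tensors of $(\mathbb R^3)^{\otimes n}$.

**Lemma 3.** *Suppose there is no long-range order at level $\tau$. For each $n$ there is a function $\delta_n(w)$, tending to zero as $w\to\infty$, with the following property. If $W$ is finite and contains $x_i+\Lambda_w$ for $i=1,\dots,n$, then at level $\tau$,*
$$\mathbf E\,\big|(I-\Pi_n)\,P_W(R_{x_1}\otimes\cdots\otimes R_{x_n})\big|_{\rm op}^2\le\delta_n(w)^2 .$$
*The sites $x_i$ need not be distinct.*

*Proof.* We first show that $q^\rho(r,\infty)=0$ for every $r$ and every nontrivial irreducible $\rho$. Suppose that $q^\rho(r,\infty)>0$. By (7),
$$q^\rho(r,\infty)\le q^\rho(r,s)\,q^\rho(s,\infty),$$
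so $q^\rho(s,\infty)\to1$ as $s\to\infty$.

As $SO(3)$ is simple, $\rho$ and its differential are injective. By compactness, $|R-R'|\le C|\rho(R)-\rho(R')|$ for all rotations $R,R'$. Apply this to two conditionally independent copies of $R_0$ given $\mathcal D_{s,t}$. We obtain $3(1-q(s,t))\le C^2n_\rho(1-q^\rho(s,t))$. This gives long-range order, a contradiction.

Decomposing tensor powers into irreducible representations, we conclude that for all $t$ and $k$,
$$\big\|P_{H_{t,s}}R_0^{\otimes k}-\Pi_k\big\|\to0\qquad(s\to\infty). \tag{10}$$

Fix $\delta>0$ and put $t_0=0$. Given $t_i$, choose $s_i>t_i$ such that the norm in (10), taken at $(t_i,s_i)$, is at most $\delta$ for all $k\le n$. Then put $t_{i+1}=2s_i+1$. Suppose that $w\ge s_{n^2}$.

There are fewer than $n^2$ pairwise distances between the sites. So for some $i<n^2$, none of them lies in $(t_i,t_{i+1}]$. Being at distance at most $t_i$ is then an equivalence relation on the sites. In each class $c$, of cardinality $n_c$, choose a site $z_c$. The boxes $z_c+\Lambda_{s_i}$ are disjoint and contained in $W$.

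Let $H\subset H_W$ be the product of the translates $H_c$ of $H_{t_i,s_i}$ to the sites $z_c$. No edge is affected by two of these groups, so (3) factorizes. Up to the order of the tensor factors,
$$P_H(R_{x_1}\otimes\cdots\otimes R_{x_n})=\bigotimes_c\big(P_{H_c}R_{z_c}^{\otimes n_c}\big)O_c,\qquad O_c=\bigotimes_{j\in c}R_{z_c}^TR_{x_j}.$$
All factors have operator norm at most one. The right-hand side thus differs from $\bigotimes_c\Pi_{n_c}O_c$ by at most $n\delta$ in root mean square operator norm.

A tensor product of invariant tensors is invariant, so $I-\Pi_n$ annihilates $\bigotimes_c\Pi_{n_c}O_c$. Since $P_W=P_WP_H$, Jensen's inequality gives the bound $n\delta$ for all $w\ge s_{n^2}$. ∎

We now define the averaging operation. Let $\tau<\sigma_1$, and put
$$\mathcal E=\mathcal E_{r,s},\qquad\mathcal E'=\mathcal E_{r+w,s-w}.$$
For a function $\Psi$ of $(Z_e)_{e\in\mathcal E}$, let $\overline\Psi(Z)=\mathbf E_{V'}\Psi(Z')$, where
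$$Z'_e=\begin{cases}Z_e+\sqrt{\sigma_1^2-\tau^2}\,V'_e,&e\in\mathcal E',\\ I+\sigma_1V'_e,&e\in\mathcal E\setminus\mathcal E',\end{cases} \tag{11}$$
and the $V'_e$ are new independent standard Gaussian matrices. If $Z$ has noise level $\tau$, then $Z'$ has level $\sigma_1$. Below, subscripts on norms and expectations indicate the noise level.

**Lemma 4.** *Suppose there is no long-range order at level $\tau<\sigma_1$. There is a function $\eta(w)>0$, depending only on $d,\tau,\sigma_1$ and tending to zero, with the following property.*

*Let $\Psi$ be a function of $(Z_e)_{e\in\mathcal E}$ that is invariant under $H_{U_{r,s}}$. Assume that it is equivariant for an orthogonal representation $\rho$ with no nonzero fixed vector. Then*
$$\|\overline\Psi\|_\tau^2\le\eta(w)\,\|\Psi\|_{\sigma_1}^2 .$$

*Proof.* For $A=(A_e)_{e\in\mathcal E}$, put
$$F(A)=\mathbf E\Psi(A+\sigma_1V'),\qquad G(A)=\mathbf E\Psi\big(A+\sqrt{\sigma_1^2-\tau^2}\,V'\big).$$
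Let $f_k$ be the $k$-th derivative tensor of $F$ at the point where every $A_e$ equals $I$. It consists of blocks $f_k(e_1,\dots,e_k)$. Each block has one index for each of the $2k$ endpoints $x_1,\dots,x_{2k}$, and one index for the value of $\Psi$. Let $f_k'$ be the part of $f_k$ in which all the edges belong to $\mathcal E'$.

Parseval's identity for Hermite expansions gives
$$\|\Psi\|^2_{\sigma_1}=\sum_{k\ge0}\frac{\sigma_1^{2k}}{k!}|f_k|^2,\qquad
\|\overline\Psi\|^2_\tau=\sum_{k\ge0}\frac{\tau^{2k}}{k!}|f'_k|^2 . \tag{12}$$
We also have $f_k=\mathbf E_\tau\nabla^kG$. The same identity then gives
$$\|\nabla^kG\|_\tau^2=\sum_{n\ge k}\frac{\tau^{2(n-k)}}{(n-k)!}|f_n|^2\le\frac{k!}{(\sigma_1^2-\tau^2)^k}\|\Psi\|^2_{\sigma_1}, \tag{13}$$
because $\binom nk\tau^{2(n-k)}(\sigma_1^2-\tau^2)^k\le\sigma_1^{2n}$.

Fix $e_1,\dots,e_k\in\mathcal E'$, and write $f=f_k(e_1,\dots,e_k)$. We use the two symmetries of $\Psi$ in turn.

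First, $F$ is equivariant, and its base point is fixed by constant families. Hence $(a^{\otimes2k}\otimes\rho(a))f=f$ for every rotation $a$. Therefore
$$(\Pi_{2k}\otimes I)f=\int(I\otimes\rho(a)^{-1})f\,da=0 . \tag{14}$$
In particular, $f_0=0$.

Second, $G$ is invariant under $H_U$, where $U=U_{r,s}$. This group acts on $Z_e$ through the orthogonal map $g_x\otimes g_y$. Consequently
$$\nabla_{e_1\dots e_k}G(gZ)=(g_{x_1}\otimes\cdots\otimes g_{x_{2k}})\,\nabla_{e_1\dots e_k}G(Z).$$
With $\mathbf R=R_{x_1}\otimes\cdots\otimes R_{x_{2k}}$, the tensor $B=\mathbf R^T\nabla_{e_1\dots e_k}G(Z)$ is therefore $H_U$-invariant. By (14),
$$f=\mathbf E_\tau\big[(I-\Pi_{2k})\mathbf RB\big]=\mathbf E_\tau\big[(I-\Pi_{2k})(P_U\mathbf R)B\big].$$
Each box $x_i+\Lambda_{w-1}$ lies in $U$. Lemma 3 and the Cauchy–Schwarz inequality yield
$$|f|\le\delta_{2k}(w-1)\,\|\nabla_{e_1\dots e_k}G\|_\tau.$$

Fix $K\ge1$. For $k\le K$, we square this bound, sum over the edges and use (13). For $k>K$, we compare the two series in (12) directly. This proves the lemma with
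$$\eta(w)=\inf_{K\ge1}\left[\sum_{k=1}^K\delta_{2k}(w-1)^2\Big(\frac{\tau^2}{\sigma_1^2-\tau^2}\Big)^k+\Big(\frac\tau{\sigma_1}\Big)^{2K}\right].$$
This tends to zero, and it is positive if we take the $\delta_n$ positive. ∎

*Proof of Theorem 2.* Let $\tau=(\sigma+\sigma_1)/2$. If there is long-range order at level $\tau$, monotonicity gives (2) with $\varepsilon(w)=1-q_\tau(w,\infty)$. Suppose there is none. Write $q=q_{\sigma_1}(r,s)$, which we may assume positive.

*Step 1: a nearly scalar error.* Take $\Psi=\Psi_{r,s}/q$, computed at level $\sigma_1$. The function $\overline\Psi$ is covariant for $(r+w,s-w)$. Indeed, let $g$ be constant on $\Lambda_{r+w}$ and on $\{|x|\ge s-w\}$. It preserves the law of the simulated noise on $\mathcal E'$. On each remaining edge it acts by conjugation, which preserves the law of $I+\sigma_1V'_e$. So the construction (11), applied to $gZ$, produces the law of $gZ'$.

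Write $\overline\Psi=\lambda I+N$ with $\operatorname{Tr}N=0$. No nonzero traceless matrix commutes with all of $SO(3)$. Lemma 4 thus applies to the traceless part of $\Psi$. Together with (6), it gives
$$\mathbf E_\tau\lambda=1,\qquad\mathbf E_\tau\lambda^2\le\frac1q,\qquad\|N\|_\tau^2\le\frac{3\eta(w)}q . \tag{15}$$

*Step 2: the sign.* The function $\Psi'=\operatorname{sign}(\det\overline\Psi)\,\overline\Psi$ is again covariant. If $|\lambda|>|N|$, then $\det\overline\Psi$ has the sign of $\lambda$, and so $\Psi'=|\lambda|I\pm N$. If $|\lambda|\le|N|$, the triangle inequality bounds $\big|\Psi'-|\lambda|I\big|$ by $(1+2\sqrt3)|N|$. In both cases
$$\big|\Psi'-|\lambda|I\big|\le5|N|.$$

*Step 3: a second averaging.* Let $Z$ have level $\sigma$, and put $Z''=Z+\sqrt{\tau^2-\sigma^2}\,V''$ with new Gaussian noise $V''$. The function $\Psi''(Z)=\mathbf E[\Psi'(Z'')\mid Z]$ is covariant for $(r+w,s-w)$, and
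$$\Psi''=\mu I+N'',\qquad\mu=\mathbf E\big[|\lambda(Z'')|\,\big|\,Z\big],\qquad\|N''\|_\sigma^2\le\frac{75\,\eta(w)}q .$$

We show that $\mu$ is rarely small. Borell's reverse hypercontractive inequality [18], [19] states that for standard Gaussian vectors $X,X'$ with cross-covariance $\kappa I$, $0\le\kappa<1$, and for all measurable sets $A,B$,
$$\mathbf P(X\in B,\ X'\in A)\ge\big(\mathbf P(X\in B)\,\mathbf P(X'\in A)\big)^{1/(1-\kappa)} .$$
After centering and scaling, it applies to $(Z,Z'')$ with $\kappa=\sigma/\tau$.

Take $A=\{|\lambda|\ge\frac12\}$ and $B=\{\mu\le t\}$, where $t>0$. By (15) and the Cauchy–Schwarz inequality, $\mathbf P(Z''\in A)\ge q/4$. On the other hand,
$$\mathbf P(Z\in B,\ Z''\in A)\le2\,\mathbf E[\mu\mathbf 1_B]\le2t.$$
Hence
$$\mathbf P(\mu\le t)\le\frac4q(2t)^{1-\kappa}. \tag{16}$$

*Step 4: normalization.* Let $\Theta=\sqrt3\,\Psi''/|\Psi''|$, with $\Theta=0$ where $\Psi''=0$. This function is covariant. It always satisfies $|\Theta-I|^2\le12$. When $\mu>0$ it also satisfies $|\Theta-I|\le2|N''|/\mu$, by the elementary inequality $\big|\frac v{|v|}-\frac{v'}{|v'|}\big|\le2\frac{|v-v'|}{|v'|}$.

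From (4) and (16) we get
$$q\,\big(1-q_\sigma(r+w,s-w)\big)\le16\,(2t)^{1-\kappa}+\frac{100\,\eta(w)}{t^2}.$$
The choice $t=\eta(w)^{1/4}$ proves (2). ∎

## III. Application to the loss of information with distance

To use Theorem 2, we need to know that $q$ is not small at most scales, unless it decays exponentially. This follows from a finite-size criterion.

### A. A criterion for exponential decay

For $L\ge2$, let
$$m(L)=\max_e\|P_{\Lambda_{L-1}}\zeta_e\|,$$
where $e$ runs over the edges starting at the origin. Since $H_{1,L}\subset H_{\Lambda_{L-1}}$, Lemma 1 gives
$$m(L)^2\le6\sigma^{-2}q_\sigma(1,L). \tag{17}$$

**Lemma 5.** *There is $\ell_*$, depending only on $d$, with the following property. If $m(\ell)\le\ell^{-4d}$ for some $\ell\ge\ell_*$, then $m(L)\le e^{-L/(3\ell)}$ for all $L\ge10\ell$.*

*Proof.* A *box* is a product of integer intervals. We write $|X|$ for its diameter and $X^{+h}$ for the set of sites within distance $h$ of it, both in the maximum norm. We say that $F\equiv G$ *in* $W$ if $P_WF=P_WG$. The relation then holds in every larger finite set.

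We use two facts.

(a) If $F\in\mathcal V(X)$, and $G\equiv G'$ in a set disjoint from $X$, then $G\times F\equiv G'\times F$ in that set.

(b) If $F\in\mathcal V(X)$ and $G\in\mathcal V(X')$ with $X,X'$ disjoint, then $\|G\times F\|\le\|G\|\,\|F\|$, by independence. Moreover $G\times F\in\mathcal V(X'')$, where $X''$ is the smallest box containing $X\cup X'$.

Put
$$\varphi(D)=\frac{D+D^{7/8}}\ell,\qquad h(D)=\max(3\ell,D^{3/4}).$$
A *term* is a pair $(F,X)$, where $X$ is a box with $|X|\ge2\ell$ and $F\in\mathcal V(X)$. Its *weight* is $e^{\varphi(|X|)}\|F\|$.

For an edge $e=(x,y)$, let $\tilde\zeta_e=P_{x+\Lambda_{\ell-1}}\zeta_e$. Then $\zeta_e\equiv\tilde\zeta_e$ in $x+\Lambda_{\ell-1}$. The pair $(\tilde\zeta_e,x+\Lambda_\ell)$ is a term, with norm at most $\ell^{-4d}$ and weight at most one. Here and below, numerical inequalities hold once $\ell_*$ is large enough.

**Claim.** *Let $(F,X)$ be a term, and let $D=|X|$. There are finitely many terms $(F_j,X_j)$ with $X\subsetneq X_j\subset X^{+h(D)}$, such that $F\equiv\sum_jF_j$ in $X^{+h(D)}$ and their total weight is at most the weight of $(F,X)$.*

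We prove the claim by induction on $D$. For $1\le k\le D$, Lemma 2, applied with the indicator of $X^{+k}$, gives
$$F\equiv\tfrac12\sum_e\pm\,\zeta_e\times F\quad\text{in }X^{+k}. \tag{18}$$
The sum is over the edges with exactly one endpoint in $X^{+k}$. There are at most $2d(4D)^{d-1}$ of them.

*The case $D\le\ell^4$.* Take $k=\ell+1$. The boxes $x+\Lambda_\ell$ attached to the edges in (18) are disjoint from $X$ and contained in $X^{+3\ell}$. By (a), we may replace each $\zeta_e$ by $\tilde\zeta_e$. The diameter increases by at most $6\ell$, so $\varphi$ increases by at most $12$. By (b), the total weight is multiplied by at most
$$2d(4\ell^4)^{d-1}e^{12}\ell^{-4d}\le1 .$$

*The case $D>\ell^4$.* Take $k=\lceil\sqrt D\,\rceil$. Fix an edge $e=(x,y)$ in (18), and start from the term $(\tilde\zeta_e,x+\Lambda_\ell)$. Apply the induction hypothesis repeatedly, to every term $(G,X')$ such that
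$$|X'|\le D^{2/3}\quad\text{and}\quad\operatorname{dist}(X',X)>h(|X'|). \tag{19}$$
The boxes increase strictly, so this procedure stops.

It expresses $\zeta_e$, up to equivalence, as a finite sum of terms of total weight at most one. By (19), all the boxes and all the sets used for the equivalences are disjoint from $X$. They lie within distance $3D^{2/3}$ of $x$, and hence inside $X^{+h(D)}$. By (a), we may substitute this sum into (18).

Let $(G,X')$ be one of the final terms, and put $n=|X'|$ and $\gamma=\operatorname{dist}(X',X)$. We have
$$\tfrac13\sqrt D\le n\le3D^{2/3},\qquad\gamma\le2n^{3/4}. \tag{20}$$
The upper bound on $n$ holds because the previous box satisfied (19). For the other two bounds, one of the conditions (19) fails for $X'$.

- If $n>D^{2/3}$, then $\gamma\le k+1\le2n^{3/4}$, since $x\in X'$.
- If $\gamma\le h(n)$, then $\sqrt D\le n+\gamma\le2n+3\ell$. Since $\ell<D^{1/4}$, this gives $n\ge\sqrt D/3$, and then $h(n)=n^{3/4}$.

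The smallest box $X''$ containing $X\cup X'$ has diameter at most $D+n+2n^{3/4}$. On $[D,\infty)$ we have $\varphi'\le(1+D^{-1/8})/\ell$. Using (20) and $\ell<D^{1/4}$, we obtain
$$\varphi(|X''|)-\varphi(D)-\varphi(n)\le\frac{nD^{-1/8}+4n^{3/4}-n^{7/8}}\ell\le-\frac{n^{7/8}}{2\ell}\le-\frac{D^{3/16}}6 .$$
By (b), the total weight of the terms $(G\times F,X'')$, summed over all edges, is at most the weight of $(F,X)$ times
$$2d(4D)^{d-1}e^{-D^{3/16}/6}\le1 .$$
This proves the claim.

Finally, let $L\ge10\ell$ and let $e$ start at the origin. Begin with $(\tilde\zeta_e,\Lambda_\ell)$, and apply the claim repeatedly to every term of diameter at most $L/3$. All the equivalences hold in $\Lambda_{L-1}$. The final terms have diameter greater than $L/3$ and total weight at most one. Their norms therefore sum to at most $e^{-L/(3\ell)}$. ∎

### B. Proof of Theorem 1

Let $\Sigma$ be the set of noise levels at which $q_\sigma(1,L)$ decays exponentially in $L$. If $\sigma\in\Sigma$, then by (17) the hypothesis of Lemma 5 holds.

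Conversely, suppose that hypothesis holds. In (9), take for $\alpha$ the indicator of $\Lambda_{\lfloor(r+s)/2\rfloor}$. Then $S_\alpha$ involves at most $2d(2s+1)^{d-1}$ edges. Put $L=\lfloor(s-r)/2\rfloor-1$. When $L\ge2$, each of these edges $(x,y)$ satisfies $x+\Lambda_{L-1}\subset U_{r,s}$. Therefore
$$\sqrt{3J_\sigma(r,s)}\le2d(2s+1)^{d-1}m(L).$$
For $L\ge10\ell$ we apply Lemma 5. For smaller $L$ we bound the contribution of each edge by $\|\zeta_e\|=\sqrt6/\sigma$. This gives the estimate in (i). By Proposition 1, it also gives $\sigma\in\Sigma$.

So $\Sigma$ is exactly the set where the hypothesis of Lemma 5 holds, and the estimate in (i) holds on $\Sigma$. By (17), $\Sigma$ contains all large $\sigma$. By monotonicity of $q$, it is an interval. We define $\sigma_c=\inf\Sigma$, which proves (i).

Now let $\sigma<\sigma_1<\sigma_c$. The hypothesis of Lemma 5 fails at level $\sigma_1$, so (17) gives
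$$q_{\sigma_1}(1,L)\ge\tfrac16\sigma_1^2L^{-8d}\qquad(L\ge\ell_*). \tag{21}$$
Choose an integer $b$ with $2^b\ge M+1$, and put $q_j=q_{\sigma_1}(2^{j-1},2^{j+b})$.

The indices $j\le n$ in a given residue class modulo $b+1$ correspond to consecutive shells. By (7), the product of the corresponding $q_j$ is at least $q_{\sigma_1}(1,2^{n+b})$. By (21), there is then a constant $C$ such that
$$\sum_{j=1}^n\ln(1/q_j)\le Cn\qquad\text{for all }n.$$
For $0<\delta<1$, at most $Cn/\ln(1/\delta)$ of these indices have $q_j<\delta$.

For the other indices, apply Theorem 2 with $r=w=2^{j-1}$ and $s=2^{j+b}$. Since $s-w\ge M2^j$, we get
$$1-q_\sigma(2^j,M2^j)\le\varepsilon(2^{j-1})/\delta .$$
The upper limit of the averages in (ii) is therefore at most $C/\ln(1/\delta)$. Letting $\delta\to0$ proves (ii). ∎

## IV. Links with long-range order

The classical value $J^\flat$ has the same order of magnitude at every noise level. Lemma 4 shows that the true information can have this order only in the ordered phase or at its edge.

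**Theorem 3.** *Consider the model (1) on $\mathbb Z^d$, $d\ge2$. Suppose that for some integer $M\ge2$,*
$$\limsup_{L\to\infty}L^{2-d}J_{\sigma_1}(L,ML)>0 .$$
*Then there is long-range order at every level $\tau<\sigma_1$.*

*Proof.* Suppose there is no long-range order at some level $\tau<\sigma_1$. Let $S$ be the score (9) for $(r,s)$ at level $\sigma_1$, and let $J=J_{\sigma_1}(r,s)$. The function $S$ is an equivariant vector, invariant under $H_{U_{r,s}}$. Lemma 4 gives
$$\|\overline S\|_\tau^2\le3\eta(w)J.$$

Let $\alpha$ be the optimal profile for $(r+w,s-w)$. It is also a profile for $(r,s)$, and $S_\alpha$ involves only edges of $\mathcal E'$. Write $S_\alpha^{\sigma_1}$ and $S_\alpha^\tau$ for its versions at the two noise levels. Then
$$3J=\mathbf E_{\sigma_1}[S\cdot S^{\sigma_1}_\alpha]=\mathbf E_\tau[\overline S\cdot S^\tau_\alpha].$$
The first equality follows from (9). For the second, Gaussian integration by parts expresses both sides as the same linear function of the tensor $f_1'$ associated with $S$ in (12).

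Since $\|S^\tau_\alpha\|_\tau^2=3J^\flat_\tau(r+w,s-w)$, the Cauchy–Schwarz inequality yields
$$J_{\sigma_1}(r,s)\le\eta(w)\,J^\flat_\tau(r+w,s-w).$$
Take $r=L$, $s=ML$ and $w=\lfloor L/3\rfloor$. A profile that is affine in $|x|$ across the shell shows that $J^\flat_\tau(r+w,s-w)=O(L^{d-2})$. Hence $J_{\sigma_1}(L,ML)=o(L^{d-2})$, a contradiction. ∎

## V. Conclusion

For the nearest-neighbor Gaussian model on $SO(3)$, we have shown that the alignment of a calibrated core through a noisy shell has a sharp threshold in every dimension $d\ge3$. Above the threshold the intrinsic Fisher information is exponentially small. Below it, recovery is asymptotically perfect at almost all dyadic scales. In the plane the threshold is zero. The curvature terms, which are a small correction for a single body, can thus be far from negligible in a large network.

Three points remain open. We have not removed the exceptional set of scales in Theorem 1 (ii). We have not shown that long-range order holds for every $\sigma<\sigma_c$ when $d\ge3$; this would require a shell of unbounded aspect ratio. Finally, the proof gives no rate for $\varepsilon(w)$, and it uses the Gaussian form of the noise.

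## References

[1] S. Bonnabel and A. Barrau. An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering. arXiv preprint, 2015.

[2] S. T. Smith. Covariance, subspace, and intrinsic Cramér–Rao bounds. *IEEE Trans. Signal Process.*, 53, 2005.

[3] N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 3, 2014. arXiv:1211.1621.

[4] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 1, 2018. Theorem numbering as in arXiv:1706.08561.

[5] C. Garban and T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, 63, 2022. arXiv:2109.01617.

[6] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2, 2019.

[7] OpenAI. Exponential decay in two-dimensional classical O(n) models. Preprint, 2026.

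[8] J. Ding, F. Huang and P. Yang. Exponential decay for the two-dimensional Heisenberg model. arXiv:2611.04908, 2026.

[9] H. Nishimori. Internal energy, specific heat and correlation function of the bond-random Ising model. *Prog. Theor. Phys.*, 66, 1981.

[10] M. Aizenman and B. Simon. Local Ward identities and the decay of correlations in ferromagnets. *Comm. Math. Phys.*, 77, 1980.

[11] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.*, 77, 1980.

[12] J. Fröhlich and T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Comm. Math. Phys.*, 88, 1983.

[13] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90, 1999.

[14] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171, 2010.

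[15] E. Abbe and C. Sandon. A proof that Reed–Muller codes achieve capacity on symmetric channels. *Proc. IEEE FOCS*, 2023.

[16] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, 2019.

[17] P. E. Jupp. A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.*, 101, 2010.

[18] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

[19] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.
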